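\documentclass[a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\def\T{\mathbb{T}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Pk{\mathcal{P}(\mathbb{T}^d)}
\def\dk{{\bf d}_1}
\def\ep{\varepsilon}
\def\cD{\mathcal{D}}
\def\cM{\mathcal{M}}
\def\cR{\mathcal{R}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\av}{av}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{Cycles, chaos and a sharp expansion threshold\\ in monotone discounted mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

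\maketitle

\tableofcontents
\bigskip

\begin{abstract}
We study which smooth flows can occur in the equilibrium dynamics of a second order mean field game on the torus, with discount rate $\delta>0$ and a smoothing, Lasry--Lions monotone coupling. We first show that equilibria separate at an exponential rate strictly less than $\delta/2$. For the Hamiltonian $\frac12|p|^2+P\cdot p$, with any fixed $P\neq0$ and in dimension at least two, this is the only obstruction: a flow on a closed manifold occurs for some monotone coupling if and only if its maximal expansion rate is less than $\delta/2$. For the Hamiltonian $\frac12|p|^2$, in any dimension, a flow occurs up to a linear change of time if and only if it has no rest point, or a single one which is a hyperbolic sink. In both cases the coupling, which depends on the flow and on $\delta$, can be taken smooth and strictly monotone, and the flow is carried by a locally attracting invariant manifold. In particular, at every positive discount rate there are monotone games with stable cycles and with chaotic attractors.
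\end{abstract}

Fix a discount rate $\delta>0$ and a probability measure $m_0$ on $\T^d=\R^d/\Z^d$. We are concerned with the behavior, as $t\to+\infty$, of the solution to the infinite horizon mean field game (MFG) system
\be\label{MFG}
\left\{\begin{array}{l}
-\partial_t u+\delta u-\Delta u+H(x,Du)=F(x,m(t))\qquad {\rm in}\;(0,+\infty)\times\T^d,\\
\partial_t m-\Delta m-\dive(mH_p(x,Du))=0\qquad {\rm in}\;(0,+\infty)\times\T^d,\\
m(0)=m_0,\qquad u\ {\rm bounded}.
\end{array}\right.
\ee
In this model, which goes back to \cite{LL,HMC}, $u$ is the value function of a typical player and $m(t)$ is the distribution of the population. The Hamiltonian is uniformly convex in $p$. The coupling is smoothing, and monotone in the sense of Lasry and Lions:
\be\label{mono}
\int_{\T^d}(F(x,m)-F(x,m'))\,d(m-m')(x)\geq0\qquad\forall m,m'\in\Pk.
\ee
Under these conditions \eqref{MFG} has exactly one solution for each $m_0$. Thus $S_tm_0:=m(t)$ is a semiflow on the set $\Pk$ of probability measures. Its orbits are the characteristics of the discounted master equation \cite{CDLL,CP}.

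Monotonicity expresses an aversion to crowds, and it is the usual source of stability in the theory. Without discount, it forces the equilibria of long games to stay exponentially close to a single stationary state \cite{CLLP,CP}. Cardaliaguet and Porretta \cite[Theorem 3.7]{CP} obtained the same picture for \eqref{MFG} when $\delta$ is below a threshold $\delta_0(H,F)$: the semiflow has one rest point, which attracts every orbit. Their analysis has been extended to local and mildly non-monotone couplings \cite{CiP} and to games with a common noise \cite{CMY}. The oscillating solutions of second order systems found in \cite{CN,Ci,Ma} come from couplings which violate \eqref{mono}. In a given model, however, $\delta$ is part of the data and need not be smaller than $\delta_0$. For a class of discounted potential games, H\"ofer \cite{Ho} has shown that all limit points of an equilibrium are stationary. We know of no published description of what \eqref{mono} alone implies at a fixed discount rate.

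We give such a description for two model Hamiltonians, by characterizing the flows on closed manifolds which $S_t$ can contain. Our starting point (Theorem \ref{thm.sep}) is the estimate
\be\label{intro.sep}
\dk(S_tm,S_tm')\leq Ce^{(\delta/2-\eta)t}\,\dk(m,m'),
\ee
which holds under the standing assumptions of \cite{CP}, with $C,\eta>0$ depending on $H$ and $F$ but not on $\delta$. For $\delta<2\eta$ it gives back the convergence to a stationary state. In general it shows that any flow contained in the game has a maximal expansion rate less than $\delta/2$.

Our first main result (Theorem \ref{thm.wind}) is the converse. Let $d\geq2$, and let
\be\label{HP}
H(x,p)=\tfrac12|p|^2+P\cdot p,
\ee
where the constant drift $P\neq0$ is fixed and may be as small as we wish. Then \emph{every} smooth flow on a closed manifold with maximal expansion rate less than $\delta/2$ is, for a suitable smooth and strictly monotone coupling, the restriction of $S_t$ to an invariant manifold. No change of time is involved, and every equilibrium which starts near this manifold converges exponentially fast to an orbit of the flow. For instance, at any discount rate, a monotone game can have any number of stable stationary states, a stable cycle of any prescribed period, or an open set of initial measures for which $m(t)$ does not even converge in time average.

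When $P=0$, which is the Hamiltonian of \cite{CLLP}, there are further restrictions. For every $\delta$ and every monotone coupling, the stationary state is unique and locally stable, and cycles have period at least $2/\delta$ (Proposition \ref{prop.rigid}). One might then expect all equilibria to converge. Our second main result (Theorem \ref{thm.quad}) shows that this fails in every dimension and for every $\delta>0$. Up to a linear change of time, a flow occurs if and only if it has no rest point, or a single one which is a hyperbolic sink. This includes limit cycles and Anosov flows. In particular, even for $H=\frac12|p|^2$ and $d=1$, the threshold $\delta_0$ of \cite{CP} cannot be chosen independently of $F$. In both results the couplings are nonlocal and nonlinear in $m$, they are not required to derive from a potential, and the attraction is local.

These statements have a precedent in optimal growth theory. Boldrin and Montrucchio \cite{BM} proved that any smooth map is the optimal policy of a concave program with a sufficiently strong discount; see \cite{So} for continuous time, and \cite{Mo,MS} for the relation between the discount and the expansion of optimal paths. In those works the whole cost, as a function of state and velocity, may be chosen freely. Here the cost of motion and the noise are fixed, and only the coupling is at our disposal. Let us also mention the mean-field Langevin descent-ascent flow, a forward equation without anticipation, whose equilibrium is locally stable \cite{SSMC,WC} but which can oscillate \cite{MPV}.

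We now outline the proofs. As in \cite{BM}, we prescribe the solution and read the cost off the Bellman equation. As in Tao's work on potential wells \cite{Tao}, this turns the question into an embedding problem. Given a vector field $X$ on a manifold $M$, we look for pairs $(u_z,m_z)_{z\in M}$ which solve the Fokker--Planck equation when $z$ follows $X$. The first equation of \eqref{MFG} then dictates $F(\cdot,m_z)$. These values are monotone exactly when
\be\label{intro.Q}
\delta\Phi-X\Phi\geq\frac12\int|Du_z-Du_{z'}|^2(m_z+m_{z'}),\qquad\text{where}\quad
\Phi=\int(u_z-u_{z'})(m_z-m_{z'}).
\ee
We prove that a strict form of \eqref{intro.Q} is enough to extend $F$ to all measures and to make the family attracting. The main difficulty is to satisfy \eqref{intro.Q}. The left-hand side is linear in $u$ and the right-hand side is quadratic, while for Gibbs states $m_z\propto e^{-u_z}$ the function $\Phi$ even has the wrong sign. When $P\neq0$, we send a current through narrow bottlenecks. A small change of the density in a bottleneck has a large effect on the jump of $u$ across it, and this allows us to prescribe $\Phi$ to leading order. When $P=0$ no stationary current exists. We use instead a chain of wells, separated by barriers whose resistances oscillate along the flow.

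Section \ref{sec.prelim} contains the assumptions and some standard estimates. We prove \eqref{intro.sep} in Section \ref{sec.sep}. In Section \ref{sec.coupling} we pass from \eqref{intro.Q} to a game. The cases $P\neq0$ and $P=0$ are treated in Sections \ref{sec.wind} and \ref{sec.quad}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation, assumptions and preliminary estimates}\label{sec.prelim}

\subsection{Notation and assumptions}

The set $\Pk$ carries the Monge--Kantorovich distance $\dk$, and we write $\la f,\mu\ra=\int f\,d\mu$. Let $(e_k)_{k\geq1}$ be a real trigonometric orthonormal basis of the functions of zero mean in $L^2(\T^d)$, with $-\Delta e_k=\nu_ke_k$ and $\nu_k$ nondecreasing. We set
$$
\hat\mu_k=\la e_k,\mu\ra,\qquad \Pi_N\mu=(\hat\mu_1,\dots,\hat\mu_N),\qquad \|\mu\|_{-1}^2=\sum_{k\geq1}\nu_k^{-1}\hat\mu_k^2 .
$$
If $\mu$ has zero mass, then $\la f,\mu\ra\leq\|Df\|_{L^2}\|\mu\|_{-1}$. Hence $\dk(m,m')\leq\|m-m'\|_{-1}\leq\|m-m'\|_{L^2}$. The letters $c$ and $C$ denote positive constants which may change from line to line.

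\medskip
\noindent{\bf Assumptions.} We work in the class of data of \cite[Section 1.1]{CP}.
\begin{itemize}
\item[(H)] $H$ is of class $C^2$, $C^{-1}I\leq H_{pp}\leq CI$, and $H_{pp}$ is Lipschitz in $p$ uniformly in $x$. For some $\theta\in(0,1)$, $|H_{xx}|\leq C(1+|p|)^{1+\theta}$ and $|H_{xp}|\leq C(1+|p|)^\theta$.
\item[(F)] $F$ satisfies \eqref{mono} and is of class $C^1$ in $m$. For each $\alpha\in(0,1)$, $F(\cdot,m)$ and $\frac{\delta F}{\delta m}(\cdot,m,\cdot)$ are bounded in $C^{2+\alpha}$ with respect to each space variable, and the latter is Lipschitz in $m$ for this norm.
\end{itemize}
A coupling satisfying (F) is called \emph{admissible}. We often write $F(m)$ for $F(\cdot,m)$. Note that $\|DF(m)-DF(m')\|_\infty\leq C\dk(m,m')$, where $D$ is the gradient in $x$. The coupling is \emph{strictly monotone} if \eqref{mono} is strict for $m\neq m'$. All the couplings that we construct have the form
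\be\label{elem}
F(x,m)=\int_{\T^d}K(x,y)\,dm(y)+G(x,\Pi_Nm),\qquad K\in C^\infty(\T^d\times\T^d),\quad G\in C^\infty(\T^d\times\R^N),
\ee
for some $N$. We call them \emph{elementary}. A monotone elementary coupling is admissible.

\medskip
\noindent{\bf Flows.} Throughout, $M$ is a compact connected smooth manifold without boundary, of positive dimension. We regard it as a submanifold of some $\R^{d'}$; another embedding changes $|z-z'|$ only by a bounded factor. Given a smooth vector field $X$ on $M$, with flow $\varphi_t$, its \emph{maximal expansion rate} is
$$
\lambda(X)=\lim_{t\to+\infty}\frac1t\log\Lip(\varphi_t).
$$
The limit exists by subadditivity, and $\lambda(\tau X)=\tau\lambda(X)$ for $\tau>0$. A zero $z_0$ of $X$ is a \emph{hyperbolic sink} if all the eigenvalues of $DX(z_0)$ have negative real part.

\begin{Definition}\label{def.copy}
The game \eqref{MFG} \emph{contains a copy of $X$} if there is a bi-Lipschitz map $z\mapsto m_z$ from $M$ onto a subset $\cM$ of $(\Pk,\dk)$ such that
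$$
S_tm_z=m_{\varphi_t(z)}\qquad\forall t\geq0,\ z\in M.
$$
The copy is \emph{smooth} if the measures $m_z$ have positive densities, of class $C^\infty$ in $(z,x)$. It is \emph{attracting} if there are a constant $C$ and a neighborhood of $\cM$ in $\Pk$ such that, for every $m$ in this neighborhood, there is $z\in M$ with
\be\label{attract}
\dk(S_tm,m_{\varphi_t(z)})\leq Ce^{-t}\,\dk(m,\cM)\qquad\forall t\geq0.
\ee
\end{Definition}

For a function $f$ of $z\in M$, possibly depending on other variables, $Xf$ is its derivative along $X$. We also introduce the following functions on $M\times M$:
$$
[f]=f(z)-f(z'),\qquad \{f\}=\tfrac12(f(z)+f(z')).
$$
On $M\times M$ we let $X$ act on both variables at once, so that $X[f]=[Xf]$. Error terms will be estimated by the elementary inequality
\be\label{bracket}
|[f][g]|+|X([f][g])|\leq C\|f\|_{C^2(M)}\|g\|_{C^2(M)}|z-z'|^2 .
\ee

\subsection{Preliminary estimates}

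\begin{Lemma}\label{lem.wp}
Under {\rm (H)} and {\rm (F)}, for any $\delta>0$ and $m_0\in\Pk$, system \eqref{MFG} has a unique solution. It is classical for $t>0$, and $\|Du\|_\infty\leq C$ with $C$ independent of $\delta$ and $m_0$.
\end{Lemma}

This is \cite[Lemma 3.6]{CP}. It is stated there for $\delta<1$, but this restriction plays no role in the assertions above. Indeed, the gradient bound comes from the maximum principle for the second derivatives $u_{\xi\xi}$ \cite[Lemma 1.5]{CP}, in which the term $\delta u_{\xi\xi}$ has the favorable sign.

\begin{Lemma}\label{lem.lin}
Let $V$ be a bounded vector field, and let $\psi$ solve $-\partial_t\psi-\Delta\psi+V\cdot D\psi=0$ for $t<T$, with $\psi(T)$ Lipschitz. There are $C,\omega>0$, depending only on $d$ and $\|V\|_\infty$, such that
\begin{gather}
\|D\psi(t)\|_\infty\leq Ce^{-\omega(T-t)}\|D\psi(T)\|_\infty,\label{lin1}\\
\|D\psi(T-1)\|_\infty+\|D\psi\|_{L^2((T-1,T)\times\T^d)}\leq C\|\psi(T)\|_{L^2}.\label{lin2}
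\end{gather}
\end{Lemma}

\begin{proof}
Inequality \eqref{lin2} combines the energy estimate with interior parabolic regularity; see the proof of \cite[Lemma 1.4]{CP}. For $T-t\leq1$, \eqref{lin1} follows from Duhamel's formula, the bound $\|De^{s\Delta}f\|_\infty\leq Cs^{-1/2}\|f\|_\infty$ and Gronwall's lemma. For $T-t\geq1$, apply \eqref{lin2} on $(t,t+1)$ after subtracting the mean of $\psi(t+1)$, and use the exponential decay of the oscillation of $\psi$ \cite[Lemma 1.2]{CP}.
\end{proof}

We finally recall the duality relation of \cite{LL}. Given two solutions $(u,m)$ and $(u',m')$ of \eqref{MFG}, with possibly different initial measures, set $v=u-u'$, $\mu=m-m'$ and
$$
\Phi(t)=\la v,\mu\ra,\qquad \cD(t)=\frac12\int|Dv|^2\,d(m+m'),\qquad q(t)=\la F(m)-F(m'),\mu\ra\geq0 .
$$
Then $\Phi'\leq\delta\Phi-c\,\cD-q$. For the Hamiltonian \eqref{HP} one has exactly
\be\label{dual}
\Phi'=\delta\Phi-\cD-q.
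\ee
Since $v$ is bounded, an integration gives
\be\label{dualint}
0\leq c\int_t^\infty e^{-\delta(s-t)}\cD(s)\,ds\leq\Phi(t).
\ee

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential rate of separation for the MFG system}\label{sec.sep}

In this section we prove the necessary condition $\lambda(X)<\delta/2$. A bound of order $e^{\delta t/2}$ for the linearized system appears in \cite[Lemma 3.3]{CP}. We need a strictly smaller exponent, for all $\delta$. As in \cite{CiP}, we work directly with the nonlinear system. We conclude by Datko's argument \cite{Da}.

\begin{Theorem}\label{thm.sep}
Assume {\rm (H)} and {\rm (F)}. There are $C,\eta>0$, independent of $\delta>0$, such that any two solutions of \eqref{MFG} satisfy, for all $t\geq0$,
\begin{gather}
\dk(m(t),m'(t))\leq Ce^{(\delta/2-\eta)t}\,\dk(m(0),m'(0)),\label{sep}\\
\|Du(t)-Du'(t)\|_\infty\leq C\,\dk(m(t),m'(t)).\label{lipU}
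\end{gather}
In particular, if the game contains a copy of $X$, then $\lambda(X)\leq\delta/2-\eta$.
\end{Theorem}

\begin{proof}
Set
$$
a(t)=e^{-\delta t/2}\dk(m(t),m'(t)),\qquad b(t)=e^{-\delta t/2}\|Dv(t)\|_\infty,\qquad g(t)=e^{-\delta t/2}\cD(t)^{1/2},
$$
and let $I(t)=\|a\|_{L^2(t,\infty)}$, which is finite. By \eqref{dualint},
\be\label{sep1}
\|g\|^2_{L^2(t,\infty)}\leq Ca(t)b(t).
\ee
If $\psi$ is as in Lemma \ref{lem.lin} with $V=H_p(x,Du)$, then for $t\leq T$
\be\label{repr}
\la\psi(T),\mu(T)\ra=\la\psi(t),\mu(t)\ra-\int_t^T\!\!\int D\psi\cdot\big(H_p(x,Du)-H_p(x,Du')\big)\,dm'(s)\,ds .
\ee
We take the supremum over $1$-Lipschitz functions $\psi(T)$, use \eqref{lin1} and multiply by $e^{-\delta T/2}$:
\be\label{sep2}
a(T)\leq Ce^{-\omega(T-t)}a(t)+C\int_t^Te^{-\omega(T-s)}g(s)\,ds.
\ee
Next, $-\partial_tv+\delta v-\Delta v+V\cdot Dv=F(m)-F(m')$ for another bounded field $V$. Duhamel's formula and \eqref{lin1} give
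$$
b(t)\leq C\int_t^\infty e^{-(\omega+\delta/2)(s-t)}a(s)\,ds\leq CI(t).
$$
Combining this with \eqref{sep1}, \eqref{sep2} and Young's convolution inequality, we find
$$
I(t)+\sup_{s\geq t}a(s)\leq Ca(t)+C\big(a(t)I(t)\big)^{1/2}.
$$
Hence $I(t)$, $\sup_{s\geq t}a(s)$ and $b(t)$ are all bounded by $Ca(t)$. This proves \eqref{lipU}, and \eqref{sep} for $t\leq1$. Moreover $(I^2)'=-a^2\leq-2\eta I^2$ for some $\eta>0$. Therefore
$$
a(t+1)\leq C\min_{[t,t+1]}a\leq CI(t)\leq Ce^{-\eta t}a(0),
$$
which gives \eqref{sep}. None of the constants depends on $\delta$. Finally, on a copy of $X$, \eqref{sep} implies $\Lip(\varphi_t)\leq Ce^{(\delta/2-\eta)t}$.
\end{proof}

\begin{Corollary}\label{cor.smooth}
If $m'\leq K$ on $[0,1]\times\T^d$, then $\|m(1)-m'(1)\|_{L^2}\leq C_K\,\dk(m(0),m'(0))$.
\end{Corollary}

\begin{proof}
Use \eqref{repr} with $t=0$, $T=1$ and $\|\psi(1)\|_{L^2}\leq1$, together with \eqref{lin2}, \eqref{sep} and \eqref{lipU}.
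\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of monotone couplings}\label{sec.coupling}

From now on $H$ is given by \eqref{HP}, with $P\in\R^d$ possibly zero. We reduce the construction of a game to an inequality in which the coupling does not appear.

\begin{Definition}\label{def.family}
An \emph{$X$-family} is a pair of smooth functions $(z,x)\mapsto(u_z(x),m_z(x))$ on $M\times\T^d$ such that each $m_z$ is a positive probability density and
\be\label{FP}
Xm_z=\dive\big(Dm_z+m_z(Du_z+P)\big).
\ee
We attach to it the following functions on $M\times M$:
$$
\Phi=\int[u][m]\,dx,\qquad\cD=\int\{m\}\,|D[u]|^2dx,\qquad Q=\delta\Phi-X\Phi-\cD.
$$
The family is \emph{coercive} if $Q\geq c|z-z'|^2$ for some $c>0$.
\end{Definition}

The definition also makes sense on a circle of any length. Since \eqref{FP} and $Q$ are linear in $m$, it is enough, when building a coercive family, to make the total mass of $m_z$ independent of $z$.

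\begin{Theorem}\label{thm.real}
Let $(u_z,m_z)$ be a coercive $X$-family. There is a strictly monotone elementary coupling for which $z\mapsto m_z$ is a smooth attracting copy of $X$.
\end{Theorem}

We fix such a family for the rest of the section, and set
$$
f_z=-Xu_z+\delta u_z-\Delta u_z+H(Du_z).
$$
If an admissible coupling satisfies $F(m_z)=f_z$ for all $z$, then $t\mapsto(u_{\varphi_t(z)},m_{\varphi_t(z)})$ solves \eqref{MFG}. By uniqueness, $S_tm_z=m_{\varphi_t(z)}$. Using \eqref{FP}, we compute
$$
\la[f],[m]\ra=\delta\Phi-X\Phi+\int[H(Du)][m]-\int D[u]\cdot[m(Du+P)].
$$
Since $[H(Du)]=\{Du+P\}\cdot D[u]$ and $[m(Du+P)]=[m]\{Du+P\}+\{m\}D[u]$, this reads
\be\label{fQ}
\la[f],[m]\ra=Q\geq c|z-z'|^2.
\ee
As $\|D[f]\|_\infty\leq C|z-z'|$, the three quantities $\dk(m_z,m_{z'})$, $\|[m]\|_{L^2}$ and $|z-z'|$ are comparable. In particular $z\mapsto m_z$ is bi-Lipschitz.

\subsection{Smooth monotone extensions}

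We start in finite dimension. The passage between monotone maps and contractions follows Minty \cite{Mi}.

\begin{Lemma}\label{lem.ext}
Let $Y\subset\R^N$ be a compact smooth submanifold without boundary. Let $g:Y\to\R^N$ be smooth, with $(g(y)-g(y'))\cdot(y-y')\geq c|y-y'|^2$ on $Y\times Y$ for some $c>0$. Then $g$ extends to a smooth monotone map of $\R^N$.
\end{Lemma}

\begin{proof}
Let $\pi$ be the nearest point projection onto $Y$, which is smooth near $Y$. Set $g_1(y)=g(\pi(y))+A(y-\pi(y))$. At a point of $Y$, split a vector $\xi$ into its tangential and normal parts. For $A$ large,
$$
Dg_1\,\xi\cdot\xi\geq c|\xi_T|^2-C|\xi_T||\xi_\perp|+A|\xi_\perp|^2\geq\tfrac c2|\xi|^2.
$$
It follows that $(g_1(y)-g_1(y'))\cdot(y-y')\geq\frac c4|y-y'|^2$ on some compact neighborhood $V$ of $Y$. Indeed, otherwise there would be violating pairs converging to a pair of points of $Y$. If these two points are distinct we contradict the hypothesis, and if they coincide we contradict the bound on $Dg_1$.

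Since $g_1$ is also Lipschitz, ${\rm Id}-sg_1$ is a strict contraction on $V$ for a small $s>0$. By Kirszbraun's theorem it extends to $\R^N$ with the same Lipschitz constant. This provides a Lipschitz and strongly monotone extension $g_2$ of $g_1|_V$. The mollifications $g_2^\ep$ are strongly monotone with the same constant. Take $\zeta\in C_c^\infty({\rm int}\,V)$ equal to $1$ on $Y$. Then $\zeta(g_2-g_2^\ep)\to0$ in $C^1(\R^N)$, so $g_2^\ep+\zeta(g_2-g_2^\ep)$ is the required extension for small $\ep$.
\end{proof}

By \eqref{fQ}, there is $c_0\in(0,1)$ such that $\la[f],[m]\ra\geq3c_0\|[m]\|_{L^2}^2$. The Fourier coefficients of $f_z$ and $m_z$ decay faster than any power of $k$ in $C^1(M)$. Hence there is $N_0$ such that, for $N\geq N_0$, the map $z\mapsto\Pi_Nm_z$ is an embedding and
\be\label{trunc}
[\Pi_Nf]\cdot[\Pi_Nm]\geq2c_0|[\Pi_Nm]|^2.
\ee
For $y\in\R^{N_0}$ close to $Y=\Pi_{N_0}\cM$, let $z(y)\in M$ be the parameter of the nearest point of $Y$. With a cut-off function $\zeta$ supported in the domain of $z(\cdot)$ and equal to $1$ near $Y$, we set
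$$
\tilde f(y)=\zeta(y)f_{z(y)},\qquad\tilde m(y)=1+\zeta(y)(m_{z(y)}-1).
$$
These are smooth functions of $(y,x)$ with bounded derivatives. We write $\tilde f_k(y)$ and $\tilde m_k(y)$ for their Fourier coefficients, and $\tilde f_0(y)$ for the mean of $\tilde f(y)$.

\begin{Proposition}\label{prop.F0}
There are $N\geq N_0$ and a strictly monotone elementary coupling $F_0$, with $F_0(m_z)=f_z$ for all $z$, such that $q_0(m,m'):=\la F_0(m)-F_0(m'),m-m'\ra$ satisfies
\be\label{q0}
|\Pi_N(m-m')|^2+\|DF_0(m)-DF_0(m')\|_{L^2}^2\leq Cq_0(m,m')\qquad\forall m,m'\in\Pk.
\ee
\end{Proposition}

\begin{proof}
The positive numbers $\kappa_k=\Lip(\tilde f_k)+\Lip(\tilde m_k)+e^{-k}$ decay faster than any power of $k$. Choose $N\geq N_0$ with $\sum_{k>N}\kappa_k\leq c_0$. By \eqref{trunc} and Lemma \ref{lem.ext}, there is a smooth map $g:\R^N\to\R^N$ such that $g(\Pi_Nm_z)=\Pi_Nf_z$ and $g-c_0{\rm Id}$ is monotone. With $y=\Pi_{N_0}m$, we define
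$$
F_0(m)=\tilde f_0(y)+\sum_{k\leq N}g_k(\Pi_Nm)\,e_k+\sum_{k>N}\Big(\tilde f_k(y)+\kappa_k\big(\hat m_k-\tilde m_k(y)\big)\Big)e_k .
$$
This coupling is elementary and $F_0(m_z)=f_z$. Let $\mu=m-m'$. For $k>N$ we have $\Lip(\tilde f_k-\kappa_k\tilde m_k)\leq\kappa_k$, so
$$
q_0(m,m')\geq c_0|\Pi_N\mu|^2+\sum_{k>N}\kappa_k\big(\hat\mu_k^2-|\Pi_N\mu||\hat\mu_k|\big)\geq\frac{c_0}2|\Pi_N\mu|^2+\frac12\sum_{k>N}\kappa_k\hat\mu_k^2 .
$$
Thus $F_0$ is strictly monotone. As $g$ is Lipschitz on bounded sets,
$$
\|DF_0(m)-DF_0(m')\|^2_{L^2}\leq C|\Pi_N\mu|^2+2\sum_{k>N}\nu_k\kappa_k^2\hat\mu_k^2 .
$$
The sequence $\nu_k\kappa_k$ is bounded, and \eqref{q0} follows.
\end{proof}

\subsection{A penalized coupling}

To make $\cM$ attracting, we penalize the distance to it. Since $\cM$ is not convex, a large quadratic penalty could destroy the monotonicity. We use instead a penalty with a small slope and a large curvature $\Lambda\geq1$ near $\cM$. Until the end of the section, $c$ and $C$ are independent of $\Lambda$, whereas $C_\Lambda$ may depend on it. We set
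$$
\varrho(m)=\min_{z\in M}\|m-m_z\|_{-1}.
$$

\begin{Lemma}\label{lem.pen}
For each $\Lambda\geq1$ there are $r>0$ and a strictly monotone elementary coupling $F$, with $F(m_z)=f_z$ for all $z$, which have the following property. If $m\in\Pk\cap L^2$ and $\varrho(m)\leq r$, then for every $z\in M$ the quantity $q=\la F(m)-f_z,m-m_z\ra$ satisfies
\be\label{pen}
\|DF(m)-Df_z\|_{L^2}^2\leq C\Lambda q,\qquad\Lambda\varrho(m)^2\leq C\big(q+\|m-m_z\|_{L^2}^2\big).
\ee
\end{Lemma}

\begin{proof}
Let $\cR(m)$ be the vector with components $\nu_k^{-1/2}(\hat m_k-\tilde m_k(\Pi_{N_0}m))$, where $k$ ranges over the indices with $\nu_k\leq\Lambda$. It vanishes on $\cM$. Its derivatives in a direction $\mu$ satisfy
$$
|\cR'(m)\mu|\leq C\|\mu\|_{-1},\qquad|\cR''(m)(\mu,\mu)|\leq C|\Pi_N\mu|^2 .
$$
For $\ep>0$ and $\sigma=\ep/\Lambda$, set
$$
\Psi(m)=\ep\Big(\sqrt{\sigma^2+|\cR(m)|^2}-\sigma\Big),\qquad \nabla\Psi(m)=\sum_k\frac{\partial\Psi}{\partial\hat m_k}\,e_k,\qquad F=F_0+\nabla\Psi.
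$$
The function $\Psi$ depends smoothly on finitely many Fourier coefficients, so $F$ is elementary. Both $\Psi$ and $\nabla\Psi$ vanish on $\cM$. Since $\Psi$ is a convex and $\ep$-Lipschitz function of $\cR$, we have $\Psi''(m)(\mu,\mu)\geq-C\ep|\Pi_N\mu|^2$. By \eqref{q0} we can fix $\ep$, independently of $\Lambda$, so that $C\ep|\Pi_N(m-m')|^2\leq\frac12q_0(m,m')$. Then $F$ is strictly monotone.

Taylor's formula at $m$ gives $0=\Psi(m_z)\geq\Psi(m)-\la\nabla\Psi(m),m-m_z\ra-\frac14q_0(m,m_z)$. Choose $r$ so small that $\varrho(m)\leq r$ implies $|\cR(m)|\leq\sigma$ and $\tilde m(\Pi_{N_0}m)\in\cM$. Then
$$
q\geq\frac34q_0(m,m_z)+\Psi(m)\geq\frac34q_0(m,m_z)+\frac\Lambda3|\cR(m)|^2 .
$$
The bound on $\cR'$ gives $\|D\nabla\Psi(m)\|_{L^2}\leq C\Lambda|\cR(m)|$. Together with \eqref{q0}, this proves the first inequality in \eqref{pen}. For the second one, let $\xi=m-\tilde m(\Pi_{N_0}m)$. As $\tilde m(\Pi_{N_0}m_z)=m_z$, we have $\|\xi\|_{L^2}\leq C\|m-m_z\|_{L^2}$. It remains to note that
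$$
\varrho(m)^2\leq\|\xi\|_{-1}^2\leq|\cR(m)|^2+\Lambda^{-1}\|\xi\|_{L^2}^2 .
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm.real}}

Let $F$ and $r$ be given by Lemma \ref{lem.pen}. We already know that $z\mapsto m_z$ is a smooth copy of $X$. We show that it is attracting when $\Lambda$ is large.

Let $(u,m)$ solve \eqref{MFG}, and write $\varrho(t)=\varrho(m(t))$ for $t\geq1$. By \eqref{lipU}, after decreasing $r$ (depending on $\Lambda$), we have
\be\label{drift}
\|Du(t)\|_\infty\leq1+\max_z\|Du_z\|_\infty\qquad\text{whenever }\varrho(t)\leq r.
\ee
For $z\in M$ we compare $(u,m)$ with the solution $(u',m')=(u_{\varphi_t(z)},m_{\varphi_t(z)})$, using the notation $v,\mu,\Phi,\cD,q$ of \eqref{dual}. Since $m'$ is bounded below, $\|Dv\|_{L^2}^2\leq C\cD$.

\medskip
\noindent\emph{Step 1: dissipation.} We test the equation $\partial_t\mu-\Delta\mu=\dive(\mu(Du+P)+m'Dv)$ against $(-\Delta)^{-1}\mu$. When $\varrho(t)\leq r$, \eqref{drift} and Young's inequality give
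\be\label{enmu}
\frac d{dt}\|\mu\|_{-1}^2\leq-\|\mu\|_{L^2}^2+\cD+C\|\mu\|_{-1}^2 .
\ee
Set $E(t,z)=\Phi+\|\mu\|_{-1}^2$. Adding \eqref{dual} and using \eqref{pen}, we get
\be\label{dissip}
\partial_tE\leq CE-c\Lambda\varrho(t)^2\qquad\text{whenever }\varrho(t)\leq r .
\ee
Inequality \eqref{enmu} holds for all $t\geq1$ if $C$ is replaced by $C_\Lambda$, and $\cD\leq C_\Lambda\|\mu\|_{-1}^2$ by \eqref{lipU}. By Gronwall's lemma there is $r'\in(0,r)$ such that $\varrho(t)\leq r'$ implies $\varrho\leq r$ on $[t,t+1]$.

\medskip
\noindent\emph{Step 2: $E$ is only of order $\sqrt\Lambda$.} Assume that $\varrho(t)\leq r'$. On $[t,t+1]$ we have
$$
-\partial_tv+\delta v-\Delta v+V\cdot Dv=F(m)-F(m'),\qquad\|V\|_\infty\leq C.
$$
We multiply by $-\Delta v$ and use the first inequality in \eqref{pen}:
$$
-\frac d{dt}\|Dv\|_{L^2}^2\leq C\|Dv\|_{L^2}^2+2\|DF(m)-DF(m')\|_{L^2}\|Dv\|_{L^2}\leq C\sqrt\Lambda\,(\cD+q).
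$$
By \eqref{dual} and $\Phi\geq0$, we have $\int_t^{t+1}(\cD+q)\leq e^\delta\Phi(t)$. Therefore
$$
\|Dv(t)\|_{L^2}^2\leq\int_t^{t+1}\|Dv\|_{L^2}^2+C\sqrt\Lambda\int_t^{t+1}(\cD+q)\leq C\sqrt\Lambda\,\Phi(t).
$$
Since $\Phi\leq\|Dv\|_{L^2}\|\mu\|_{-1}$, it follows that $\Phi(t)\leq C\sqrt\Lambda\|\mu(t)\|_{-1}^2$. This holds for every $z$, and $\varphi_t$ is onto. So the continuous function $W(t)=\min_zE(t,z)$ satisfies
\be\label{W}
\varrho(t)^2\leq W(t)\leq C\sqrt\Lambda\,\varrho(t)^2\qquad\text{whenever }\varrho(t)\leq r'.
\ee

\medskip
\noindent\emph{Step 3: conclusion.} Let $L\geq0$ be such that $\Lip(\varphi_{-t})\leq Ce^{Lt}$ for $t\geq0$. We apply \eqref{dissip} at a minimizing $z$. By \eqref{W}, when $\varrho(t)\leq r'$ the upper right derivative of $W$ is at most $(C-c\sqrt\Lambda)W$. We now fix $\Lambda$ so that $C-c\sqrt\Lambda\leq-2(L+1)$, and allow the constants to depend on it.

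Let $\varrho_0=\dk(m(0),\cM)$. By Corollary \ref{cor.smooth}, $\varrho(1)\leq C\varrho_0$. If $\varrho_0$ is small, then $W(1)<r'^2$. As $W$ decreases while $\varrho\leq r'$, the function $\varrho$ never reaches $r'$. Using \eqref{sep} on $[0,1]$, we conclude that
$$
\dk(m(t),\cM)\leq Ce^{-(L+1)t}\varrho_0\qquad\forall t\geq0.
$$
For each integer $n\geq0$, choose $z_n$ such that $m_{\varphi_n(z_n)}$ is a point of $\cM$ nearest to $m(n)$. By \eqref{sep},
\be\label{shadow}
\dk(m(t),m_{\varphi_t(z_n)})\leq Ce^{-(L+1)n}\varrho_0\qquad\forall t\in[n,n+1].
\ee
Thus $|\varphi_{n+1}(z_n)-\varphi_{n+1}(z_{n+1})|\leq Ce^{-(L+1)n}\varrho_0$. Flowing backward, we find $|\varphi_t(z_n)-\varphi_t(z_{n+1})|\leq Ce^{-n}\varrho_0$ for $0\leq t\leq n+1$. Hence $z_n$ converges to some $z$, and $|\varphi_t(z_n)-\varphi_t(z)|\leq Ce^{-n}\varrho_0$ for $0\leq t\leq n+1$. Together with \eqref{shadow}, this proves \eqref{attract}. \qed

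%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The problem with a constant drift}\label{sec.wind}

We now show that, in the presence of a drift, Theorem \ref{thm.sep} is the only restriction on the flows contained in a monotone game.

\begin{Theorem}\label{thm.wind}
Let $d\geq2$, $\delta>0$ and $H=\frac12|p|^2+P\cdot p$ with $P\neq0$. For a smooth vector field $X$ on $M$, the following are equivalent.
\begin{itemize}
\item[(i)] For some admissible coupling, the game contains a copy of $X$.
\item[(ii)] $\lambda(X)<\delta/2$.
\item[(iii)] For some strictly monotone elementary coupling, the game contains a smooth attracting copy of $X$.
\end{itemize}
If $d=1$, then {\rm (ii)} implies {\rm (iii)} provided that $|P|$ is large enough, depending on $X$ and $\delta$.
\end{Theorem}

\begin{Corollary}\label{cor.wind}
Let $d\geq2$, $\delta>0$ and $P\neq0$. Each of the following occurs for some strictly monotone elementary coupling:
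\begin{itemize}
\item[(a)] a continuum of stationary states;
\item[(b)] at least $n$ locally exponentially stable stationary states, for any given $n$;
\item[(c)] an attracting cycle with any given minimal period;
\item[(d)] a nonempty open set of $m_0\in\Pk$ for which $\frac1T\int_0^Tm(t)\,dt$ has no limit as $T\to+\infty$.
\end{itemize}
\end{Corollary}

\begin{proof}
For (a), (b) and (c), take on $\R/\Z$ the field $0$, the field $\tau\sin(2\pi nz)$ with $\tau$ small, and a constant field. For (d) we use Bowen's example \cite{Ta}. It is a planar flow with an attracting heteroclinic cycle between two saddles. For an open set of initial points, the time averages of any continuous function taking different values at the two saddles do not converge. We place this flow on the sphere and slow it down until (ii) holds. For some $k$, the function $z\mapsto\la e_k,m_z\ra$ separates the saddles. Let $z_*$ be in the open set above. If $m_0$ is close to $m_{z_*}$, then \eqref{attract} at $t=0$ shows that the associated point $z$ is close to $z_*$. So the time averages of $\la e_k,m(t)\ra$ do not converge.
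\end{proof}

\subsection{An adapted embedding}

\begin{Lemma}\label{lem.adapt}
If $\lambda(X)<\beta$, there is a smooth embedding $\psi=(\psi_1,\dots,\psi_n):M\to\R^n$ such that
\be\label{adapt}
[X\psi]\cdot[\psi]\leq\beta\,|[\psi]|^2\qquad\text{and}\qquad\sum_{k=1}^n\psi_k=0 .
\ee
\end{Lemma}

\begin{proof}
Let $\lambda(X)<\beta'<\beta$, and consider the $\R^{d'}$-valued maps $\phi_t=e^{-\beta't}\varphi_t$. They satisfy $X\phi_t=\partial_t\phi_t+\beta'\phi_t$. Choose $T>0$ with $\Lip(\phi_T)\leq1$. Then
$$
\int_0^T\big(\beta|[\phi_t]|^2-[X\phi_t]\cdot[\phi_t]\big)dt=(\beta-\beta')\int_0^T|[\phi_t]|^2dt+\frac{|[\phi_0]|^2-|[\phi_T]|^2}2\geq c|z-z'|^2 .
$$
The integrand is Lipschitz in $t$, with constant $C|z-z'|^2$. So its Riemann sum on a fine uniform grid $(t_j)$ is nonnegative. The embedding $\phi=(\phi_{t_j})_j$ therefore has the first property, and $\psi=(\phi,-\phi)$ has both.
\end{proof}

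\subsection{Coercive families on a circle}

\begin{Proposition}\label{prop.circle}
Assume that $\lambda(X)<\delta/2$, and let $P_0>0$. There is $\Gamma$ such that, if $\ell\geq1$, $P\geq P_0$ and $P\ell\geq\Gamma$, then a coercive $X$-family exists on $\R/\ell\Z$ for the Hamiltonian $\frac12p^2+Pp$.
\end{Proposition}

\begin{proof}
Choose $\theta>0$ such that $\beta:=\delta/2-2\theta>\lambda(X)$, and let $\psi$ be given by Lemma \ref{lem.adapt}. Set $J=P_0/2$. The flux will be close to $J$ and will cross $n$ bottlenecks. The mass to the left of the $k$-th bottleneck will be $\psi_k(z)$, up to a constant.

\medskip
\noindent\emph{Step 1: the profile.} Fix distinct points $s_1,\dots,s_n$ in $(0,1/2)$. Let $\zeta$ be a cut-off function, equal to $1$ near $0$, such that the functions $\zeta(\cdot-s_k)$ have disjoint supports in $(0,1/2)$. Define
$$
a_k=\frac{J+X\psi_k}{J-\theta\psi_k},\qquad A_z(s)=\sum_k\zeta(s-s_k)\big(\psi_k(z)+(a_k(z)-1)(s-s_k)\big),
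$$
$$
\rho_z=1+\partial_sA_z,\qquad g_z=\frac{J+XA_z}{\rho_z}-J .
$$
We may multiply $\psi$ by a small constant without affecting \eqref{adapt}. So we can assume that $J-\theta\psi_k>0$ and $1/2\leq\rho_z\leq2$. The functions $A_z$ and $g_z$ are supported in $(0,1/2)$. Near $s_k$ we have $\rho_z=a_k(z)$, so that $g_z$ is affine there, and
\be\label{values}
A_z(s_k)=\psi_k(z),\qquad g_z(s_k)=-\theta\psi_k(z).
\ee
These objects, and all the constants below, are independent of $P$ and $\ell$.

\medskip
\noindent\emph{Step 2: the family.} Define $R$ by $J(\ell+nR)=P\ell$. As $P\geq2J$, we have $nR\geq P\ell/(2J)\geq\ell$. In particular $R$ is large when $\Gamma$ is. Let $\vartheta\geq0$ be smooth, even and compactly supported, with integral $1$, and set
$$
b(s)=\Big(1+R\sum_kR^2\vartheta\big(R^2(s-s_k)\big)\Big)^{1/2},\qquad L=\ell-\int_\R(b-1)\,ds=\ell-O(R^{-1/2}).
$$
For $R$ large we have $L>1/2$, and we regard all the above functions as functions on $\R/L\Z$. The change of variable $x=\int_0^sb$ is a diffeomorphism from $\R/L\Z$ onto $\R/\ell\Z$. We set
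$$
m_z=\frac{\rho_z}b,\qquad j_z=J+h_z+XA_z,\qquad\partial_xu_z=\frac{j_z}{m_z}-P-\partial_x\log m_z,\qquad u_z(0)=0,
$$
where $h_z$ is a number to be chosen. Since $m_z\,dx=\rho_z\,ds$, the total mass is $L$ for all $z$. Moreover $\partial_xm_z+m_z(\partial_xu_z+P)=j_z$ and $\partial_xj_z=b^{-1}X\rho_z=Xm_z$. Thus \eqref{FP} holds.

The function $u_z$ is periodic if and only if $\int b^2j_z\rho_z^{-1}ds=P\ell$. Now $j_z/\rho_z=J+g_z+h_z/\rho_z$ and $\int b^2ds=L+nR$. As $\vartheta$ is even and $g_z$ is affine near $s_k$, \eqref{values} and \eqref{adapt} give
$$
\int b^2g_z\,ds=\int g_z\,ds+R\sum_kg_z(s_k)=\int g_z\,ds .
$$
The periodicity condition is therefore
$$
h_z\int b^2\rho_z^{-1}ds=J(\ell-L)-\int g_z\,ds,
$$
and we take it as the definition of $h_z$. The integral on the left is at least $nR/2$ and is $O(R)$ in $C^2(M)$. The right-hand side is bounded in $C^2(M)$. Hence $\|h\|_{C^2(M)}\leq C/R$.

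\medskip
\noindent\emph{Step 3: coercivity.} In the variable $s$ we have $\partial_s[u]=b^2[g+h/\rho]-[\partial_s\log\rho]$. An integration by parts gives
$$
\Phi=\int[u][\rho]\,ds=-\int b^2[g][A]\,ds-\int b^2[h/\rho][A]\,ds+\int[\partial_s\log\rho][A]\,ds .
$$
By \eqref{bracket}, the last two terms and their derivatives along $X$ are $O(|z-z'|^2)$. On $(0,1/2)$, the measure $R^{-1}b^2ds$ converges to the sum of the Dirac masses at the $s_k$. By \eqref{values} and \eqref{bracket}, as $R\to\infty$,
$$
R^{-1}\Phi=\theta|[\psi]|^2+o(1)|z-z'|^2,\qquad R^{-1}X\Phi=2\theta[X\psi]\cdot[\psi]+o(1)|z-z'|^2,
$$
uniformly in $z,z'$. Next,
$$
\cD=\int\{\rho\}\,\big|\,b[g]+b[h/\rho]-b^{-1}[\partial_s\log\rho]\,\big|^2ds .
$$
The last two terms inside the square are $O(|z-z'|)$ in $L^2(ds)$, because $\int b^2ds=O(R)$. Since $\{\rho\}\leq2$, we get $R^{-1}\cD\leq2\theta^2|[\psi]|^2+o(1)|z-z'|^2$. Using \eqref{adapt} and $\delta-2\beta=4\theta$, we conclude that
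$$
R^{-1}Q\geq2\theta^2|[\psi]|^2-o(1)|z-z'|^2.
$$
As $\psi$ is an embedding, the family is coercive when $R$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm.wind}}

Clearly (iii) implies (i), and (i) implies (ii) by Theorem \ref{thm.sep}. Assume (ii). By Theorem \ref{thm.real}, it suffices to find a coercive $X$-family on $\T^d$. For $d=1$ and $|P|$ large, Proposition \ref{prop.circle} with $\ell=1$ provides one, after a reflection if $P<0$. For $d\geq3$ we may assume that $(P_1,P_2)\neq0$, and use a family depending only on $(x_1,x_2)$. So let $d=2$. The idea is to concentrate the population near a long closed geodesic, along which the drift has a large circulation.

\medskip
\noindent\emph{Step 1: the family.} There are primitive vectors $k\in\Z^2$, of arbitrarily large length $\ell$, such that $e=k/\ell$ satisfies $P\cdot e\geq|P|/2$. We fix one for which Proposition \ref{prop.circle} gives a coercive family $(u^0_z,m^0_z)$ on $\R/\ell\Z$ with drift $P\cdot e$. Let $\Phi^0,\cD^0,Q^0$ be the associated functions.

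With $I=(-\frac1{2\ell},\frac1{2\ell})$, the map $(s,y)\mapsto se+ye^\perp$ is a locally isometric embedding of the strip $(\R/\ell\Z)\times I$ into $\T^2$. Choose $\chi,\chi_1\in C_c^\infty(I)$ with $\chi\geq0$, $\int\chi=1$, $0\leq\chi_1\leq1$, and $\chi_1=1$ near the support of $\chi$. We view them as functions on $\T^2$, and define
$$
\tilde m_z=\chi_1(y)m^0_z(s)+1-\chi_1(y),\qquad\tilde u_z=\chi_1(y)\big(u^0_z(s)-(P\cdot e^\perp)y\big),\qquad\tilde\jmath_z=D\tilde m_z+\tilde m_z(D\tilde u_z+P).
$$
The masses of $\tilde m_z$ and $\chi\tilde m_z$ do not depend on $z$. On the support of $\chi$, the field $\tilde\jmath_z$ is parallel to $e$ and equals the flux of the one-dimensional family. Hence $\dive(\chi\tilde\jmath_z)=\chi X\tilde m_z$. For $\ep\in(0,1)$ we set
$$
m_z=(\chi+\ep)\tilde m_z,\qquad u_z=\tilde u_z-\log(\chi+\ep)+w_z .
$$
Then $Dm_z+m_z(Du_z+P)=(\chi+\ep)\tilde\jmath_z+m_zDw_z$, and \eqref{FP} reduces to
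\be\label{eqw}
\dive(m_zDw_z)=\ep\dive G_z,\qquad G_z:=D\Delta^{-1}(X\tilde m_z)-\tilde\jmath_z .
\ee
Let $w_z$ be the solution with zero mean. It is smooth in $(z,x)$, so we have obtained an $X$-family.

\medskip
\noindent\emph{Step 2: coercivity.} Let $\|\xi\|_\ep^2=\int(\chi+\ep)|\xi|^2$. The constants below do not depend on $\ep$. If $\dive(m_zDw)=\dive((\chi+\ep)B)$, testing against $w$ gives $\|Dw\|_\ep\leq C\|B\|_\ep$. Also, $\|\ep G/(\chi+\ep)\|_\ep\leq\sqrt\ep\,\|G\|_{L^2}$ for any field $G$. Hence $\|Dw_z\|_\ep\leq C\sqrt\ep$. Differentiating \eqref{eqw} in $z$, we find
$$
\dive(m_zD\partial_zw_z)=\dive\big(\ep\,\partial_zG_z-(\chi+\ep)\,\partial_z\tilde m_z\,Dw_z\big),
$$
and a similar equation at the second order. Thus $Dw_z$ and its first two derivatives in $z$ are $O(\sqrt\ep)$ in the norm $\|\cdot\|_\ep$. Since $[u]=[\tilde u]+[w]$, it follows that $|\cD-\cD^0|\leq C\sqrt\ep\,|z-z'|^2$.

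To estimate $\Phi$, fix $z_*\in M$ and write $m_z-m_{z_*}=\dive(\chi B^0_z+\ep B^1_z)$, where
$$
B^0_z=\Big(\int_0^s(m^0_z-m^0_{z_*})\Big)e,\qquad B^1_z=D\Delta^{-1}(\tilde m_z-\tilde m_{z_*}).
$$
These fields are smooth and independent of $\ep$. Then
$$
\Phi-\Phi^0=\ep\int[\tilde u][\tilde m]-\int[Dw]\cdot\big(\chi[B^0]+\ep[B^1]\big).
$$
By the Cauchy--Schwarz inequality, this function and its derivative along $X$ are bounded by $C\sqrt\ep\,|z-z'|^2$. So $Q\geq Q^0-C\sqrt\ep\,|z-z'|^2$, and the family is coercive for small $\ep$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The quadratic Hamiltonian}\label{sec.quad}

In this last section $P=0$. The obstruction now comes from the rest points.

\begin{Theorem}\label{thm.quad}
Let $d\geq1$, $\delta>0$ and $H=\frac12|p|^2$. For a smooth vector field $X$ on $M$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $\tau>0$ and some admissible coupling, the game contains a copy of $\tau X$.
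\item[(ii)] Either $X$ has no zero, or it has exactly one zero, which is a hyperbolic sink.
\item[(iii)] For every sufficiently small $\tau>0$, there is a strictly monotone elementary coupling for which the game contains a smooth attracting copy of $\tau X$.
\end{itemize}
In {\rm (iii)} one can take any $\tau\leq\tau_0\min(1,\delta)$, where $\tau_0>0$ depends only on $X$.
\end{Theorem}

\begin{Corollary}\label{cor.quad}
Let $d\geq1$, $\delta>0$ and $H=\frac12|p|^2$. There is a strictly monotone elementary coupling for which the game has an attracting cycle. There is another one for which it has an attracting invariant manifold carrying an Anosov flow, with positive topological entropy. In both cases $m(t)$ has no limit as $t\to+\infty$, for all $m_0$ in a nonempty open subset of $\Pk$.
\end{Corollary}

\begin{proof}
Apply the theorem to a constant field on the circle, and to the suspension of a hyperbolic automorphism of $\T^2$. These flows have no rest point, so none of their orbits converges. The last claim then follows from \eqref{attract}.
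\end{proof}

\subsection{Stationary and periodic solutions}

The next result gives the necessity of (ii). It also shows that the change of time cannot be omitted, and that the scaling $\tau\sim\delta$ is the right one for cycles when $\delta$ is small. For results related to (a) and (b), see \cite{Ho} and \cite{CDB}.

\begin{Proposition}\label{prop.rigid}
Let $H=\frac12|p|^2$, let $F$ be admissible and let $\delta>0$.
\begin{itemize}
\item[(a)] The semiflow $S_t$ has exactly one stationary state $\bar m$.
\item[(b)] There are $C,c>0$ such that $\dk(S_tm_0,\bar m)\leq Ce^{-ct}\dk(m_0,\bar m)$ for all $t\geq0$ and all $m_0$ close to $\bar m$.
\item[(c)] Every nonconstant periodic orbit has period at least $2/\delta$.
\end{itemize}
\end{Proposition}

\begin{proof}
(a) By Schauder's theorem, $S_{1/n}$ has a fixed point for each $n$. The drift being bounded, $\dk(S_tm,m)\leq C\sqrt t$ for $t\leq1$, so any limit of these points is stationary. If $\bar m$ is stationary, uniqueness shows that its value function $\bar u$ is independent of time. Hence $\bar m$ is proportional to $e^{-\bar u}$. For two stationary states, \eqref{dualint} gives
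$$
0\leq\Phi=-\int(\log\bar m-\log\bar m')(\bar m-\bar m'),
$$
and therefore $\bar m=\bar m'$.

(b) We compare a solution $(u,m)$ with $(\bar u,\bar m)$ for $t\geq1$. We have $\partial_t\mu=\dive(\bar mD(\mu/\bar m)+mDv)$. Let $\phi$ solve $-\dive(\bar mD\phi)=\mu$, and set $h=\frac12\int\bar m|D\phi|^2$. Then
$$
h'=\la\phi,\partial_t\mu\ra=-\int\frac{\mu^2}{\bar m}-\Phi-\int\mu\,D\phi\cdot Dv .
$$
In the derivative of $\Phi+\delta h$, the term $\delta\Phi$ of \eqref{dual} cancels. By \eqref{lipU},
$$
(\Phi+\delta h)'\leq-\delta\big(c-C\|\mu\|_{-1}\big)\|\mu\|_{L^2}^2 .
$$
Moreover $0\leq\Phi\leq C\|\mu\|_{-1}^2$, so $\Phi+\delta h$ is comparable to $\|\mu\|_{-1}^2$. If $\|\mu(1)\|_{-1}$ is small, we deduce that $\|\mu(t)\|_{-1}\leq Ce^{-ct}\|\mu(1)\|_{-1}$. We conclude by Corollary \ref{cor.smooth} and \eqref{sep}.

(c) Let $m$ be nonconstant and $T$-periodic. By uniqueness $u$ is $T$-periodic as well. Denote by $\av$ the average in time over a period. Set $\tilde u=\av u$, $\tilde m=\av m$, $v=u-\tilde u$ and
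$$
A=\av\int m|Dv|^2,\qquad B=\av\int\tilde m|Dv|^2 .
$$
We apply \eqref{dual} to the solution and a time translate of it, and average over the time and over the translation. The derivative disappears, and we obtain
\be\label{per}
A+B\leq2\delta\av\la v,m-\tilde m\ra.
\ee
Let $w=u+\log m$, so that $\partial_tm=\dive(mDw)$. The periodic function $\int m(\tilde u+\log m)$ has derivative $-\int m(Dw-Dv)\cdot Dw$. Hence $\av\int m|Dw|^2=\av\int m\,Dv\cdot Dw$, which gives $0<\av\int m|Dw|^2\leq A$. Since
$$
m(t)-\tilde m=\int_0^T\Big(\frac12-\frac sT\Big)\partial_tm(t-s)\,ds,
$$
the Cauchy--Schwarz inequality yields
$$
|\la v(t),m(t)-\tilde m\ra|\leq\frac12\int_0^T\!\!\int m(s)|Dv(t)||Dw(s)|\,dx\,ds\leq\frac T2\Big(\int\tilde m|Dv(t)|^2\Big)^{1/2}A^{1/2}.
$$
By \eqref{per}, $A+B\leq\delta T\sqrt{AB}\leq\frac{\delta T}2(A+B)$. Thus $\delta T\geq2$.
\end{proof}

\subsection{An oscillatory construction}

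Suppose that the mass to the left of a barrier is $y(z)$, and that the barrier has resistance $r(z)=\int1/m_z$. Then the jump of $u+\log m$ across it is $rXy$, and the barrier contributes $-[rXy][y]$ to $\Phi$. The next lemma shows that a sum of such terms can be made positive. Its proof uses fast oscillations, in the spirit of Nash \cite{Na}.

\begin{Lemma}\label{lem.twist}
Assume that $X$ satisfies {\rm (ii)} in Theorem \ref{thm.quad}. There are smooth functions $y_1,\dots,y_n$ and $r_1,\dots,r_n$ on $M$, with $r_k>0$, and $c>0$, such that
\be\label{twist}
-\sum_{k=1}^n[r_kXy_k]\,[y_k]\geq c|z-z'|^2 .
\ee
\end{Lemma}

\begin{proof}
We view $X$ as an $\R^{d'}$-valued function. If $X$ has a sink, we may choose the embedding of $M$ so that
\be\label{sink}
[X]\cdot(z-z')\leq-c|z-z'|^2\qquad\forall z,z'\in V,
\ee
for some open neighborhood $V$ of the sink. To do so, take a chart at the sink in which the linearization of $X$ has a negative definite symmetric part. Extend the chart to $M$ by a cut-off, and append to it a small multiple of the original embedding. If $X$ has no zero, we let $V=\emptyset$. In both cases $|X|\geq c$ outside $V$.

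Let $\xi$ be a standard Gaussian vector of $\R^{d'}$, and let $\alpha$ be an independent uniform variable on $[0,2\pi]$. For $\kappa\geq1$, consider the random functions of $z$
$$
\phi=\kappa\,\xi\cdot z+\alpha,\qquad a=\xi\cdot X(z),\qquad b=\tfrac12\tanh a,\qquad y=\cos\phi,\qquad r=1+b\sin2\phi .
$$
Then $r\geq1/2$, $ab\geq0$ and
$$
-rXy=\kappa\Big(a\sin\phi+\frac{ab}2(\cos\phi-\cos3\phi)\Big).
$$
Set $h=\kappa(z-z')$, so that $[\phi]=\xi\cdot h$. The average of $-\kappa^{-1}[rXy][y]$ with respect to $\alpha$ equals
$$
\tfrac12\{ab\}\,(1-\cos(\xi\cdot h))-\tfrac12[a]\sin(\xi\cdot h).
$$
Since $\E(\xi\sin(\xi\cdot h))=he^{-|h|^2/2}$, we obtain
$$
-\frac2\kappa\,\E\big([rXy][y]\big)=T_1+T_2,\qquad T_1=\E\big(\{ab\}(1-\cos(\xi\cdot h))\big)\geq0,\qquad T_2=-[X]\cdot h\,e^{-|h|^2/2}.
$$
As $X$ is Lipschitz, $|T_2|\leq C\kappa^{-1}\min(1,|h|^2)$.

Suppose that one of the two points, say $z$, lies outside $V$. For a small $c_1>0$, independent of $z$ and $h$, each of the two events
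$$
a(z)b(z)\geq c_1,\qquad\qquad 1-\cos(\xi\cdot h)\geq c_1\min(1,|h|^2)
$$
has probability at least $3/4$. For the first one, this is because $|X(z)|\geq c$. For the second one, when $|h|\leq1$ we use $1-\cos s\geq cs^2$ for $|s|\leq3$; when $|h|\geq1$, the law of $\xi\cdot h$ modulo $2\pi$ has a uniformly bounded density. Hence $T_1\geq\frac14c_1^2\min(1,|h|^2)$. We fix $\kappa$ so large that $|T_2|\leq T_1/2$ in this case.

If both points lie in $V$, then $T_2\geq c|z-z'|^2$ by \eqref{sink}, since $\kappa$ is now fixed and $M$ is bounded. So in all cases
$$
-\E\big([rXy][y]\big)\geq c|z-z'|^2 .
$$
The map $(\xi,\alpha)\mapsto(y,rXy)$ is continuous with values in $C^1(M)^2$, and has polynomial growth. We can therefore cut off the Gaussian tail and replace the expectation by a finite sum with positive weights, with an error at most $\frac c2|z-z'|^2$. Absorbing the weights into the functions $r$ gives \eqref{twist}.
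\end{proof}

\subsection{Proof of Theorem \ref{thm.quad}}

Clearly (iii) implies (i). Assume (i). If $X(z_0)=0$, then $m_{z_0}$ is stationary. By Proposition \ref{prop.rigid}(a) there is at most one such point. By (b), $|\varphi_t(z)-z_0|\leq Ce^{-ct}|z-z_0|$ for $z$ near $z_0$. Hence $\|e^{tDX(z_0)}\|\leq Ce^{-ct}$, and (ii) holds.

Assume now (ii). By Theorem \ref{thm.real}, it suffices to build a coercive $\tau X$-family. We may take $d=1$, since a family on $\T^1$ gives one on $\T^d$. We work on $I=[0,1/2]$ and extend by even reflection. The constants below do not depend on $\delta$.

\medskip
\noindent\emph{Step 1: wells and barriers.} Let $y_k,r_k$ be given by Lemma \ref{lem.twist}. We are free to multiply all the $y_k$ by one positive constant and all the $r_k$ by another. We assume that $|y_k|\leq1/4$, and set $y_0=y_{n+1}=0$. Divide $I$ into consecutive closed intervals $W_0,B_1,W_1,\dots,B_n,W_n$. Let $\chi\geq0$ be a smooth function on $I$ which vanishes exactly on $B=\bigcup_kB_k$, is constant near each end of $I$, and satisfies $\int_{W_i}\chi=1$ for all $i$.

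We need a smooth positive function $\rho_z(x)$ on $M\times I$ such that
\be\label{rho}
\rho_z=1+y_{i+1}(z)-y_i(z)\quad\text{on }W_i,\qquad\int_{B_k}\frac{dx}{\rho_z}=r_k(z).
\ee
A partition of unity provides a smooth positive function $\rho^*_z$ with the first property. Let $\zeta_k\geq0$ be smooth, supported in $B_k$, with integral $1$. After multiplying the $r_k$ by a large constant, we may define
$$
\frac1{\rho_z}=\frac1{\rho^*_z}+\sum_k\Big(r_k(z)-\int_{B_k}\frac{dx}{\rho^*_z}\Big)\zeta_k>0 ,
$$
and \eqref{rho} holds. The function $A^0_z(x)=\int_0^x\chi\rho_z$ equals $k+y_k(z)$ on $B_k$, and $A_z^0(1/2)=n+1$.

\medskip
\noindent\emph{Step 2: the family.} For $\ep\in(0,1)$, $K\geq1$ and $\tau=K\ep$, set
$$
Z_z=1+\frac\ep{n+1}\int_I\rho_z,\qquad m_z=\frac{(\chi+\ep)\rho_z}{Z_z},\qquad A_z(x)=\int_0^xm_z,
$$
$$
w_z(x)=\tau\int_0^x\frac{XA_z}{m_z},\qquad u_z=w_z-\log m_z .
$$
The mass $A_z(1/2)=n+1$ does not depend on $z$, so $XA_z$ and $[A]$ vanish at both ends of $I$. We have $\partial_xm_z+m_z\partial_xu_z=\tau XA_z$, which gives \eqref{FP} for the field $\tau X$. Near each end of $I$, $m_z$ is constant in $x$, and $\partial_xu_z$ is affine and vanishes at that end. So the even periodic extensions of $m_z$ and $u_z$ are smooth, and they form a $\tau X$-family. We compute $\Phi$ and $\cD$ on $I$, which only divides them by $2$.

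\medskip
\noindent\emph{Step 3: coercivity.} Let $\omega_\ep=\ep/(\chi+\ep)$, so that $\partial_xw_z=K\omega_\ep Z_z\,XA_z/\rho_z$. An integration by parts gives
\be\label{Phiq}
\Phi=-K\int_I\omega_\ep\Big[\frac{Z\,XA}\rho\Big][A]\,dx-\int_I\Big[\log\frac\rho Z\Big][m]\,dx .
\ee
As $\ep\to0$, we have $Z\to1$ and $A\to A^0$ with all their derivatives, while $\omega_\ep\to{\bf 1}_B$ in $L^1(I)$. By \eqref{rho} and \eqref{bracket}, the first term in \eqref{Phiq} equals
$$
K\Big(-\sum_k[r_kXy_k][y_k]+o(1)|z-z'|^2\Big),
$$
where $o(1)$ does not depend on $K$. The second term is bounded by $C|z-z'|^2$, uniformly in $\ep$ and $K$. By \eqref{twist}, we can fix $K$ and $\ep_0>0$ such that $\Phi\geq|z-z'|^2$ for all $\ep\leq\ep_0$.

From \eqref{Phiq} and \eqref{bracket} we also get $|\tau X\Phi|\leq C\ep|z-z'|^2$. Finally, $\partial_x[u]=[\partial_xw]-[\partial_x\log\rho]$. The last term vanishes outside $B$, and $m_z\leq C\ep$ on $B$. Therefore
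$$
\cD\leq C|z-z'|^2\Big(\int_I(\chi+\ep)\,\omega_\ep^2\,dx+\ep\Big)\leq C\ep|z-z'|^2 .
$$
Altogether,
$$
Q=\delta\Phi-\tau X\Phi-\cD\geq(\delta-C\ep)|z-z'|^2 .
$$
The family is coercive as soon as $\ep\leq\ep_0$ and $C\ep<\delta$. Since $\tau=K\ep$, this holds for all $\tau\leq\tau_0\min(1,\delta)$, with $\tau_0$ depending only on $X$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BM} M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths. \emph{J. Econom. Theory} 40 (1986), 26--39.

\bibitem{CDLL} P. Cardaliaguet, F. Delarue, J.-M. Lasry and P.-L. Lions, \emph{The master equation and the convergence problem in mean field games}. Annals of Mathematics Studies 201, Princeton University Press, 2019.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions and A. Porretta, Long time average of mean field games with a nonlocal coupling. \emph{SIAM J. Control Optim.} 51 (2013), 3558--3591.

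\bibitem{CMY} P. Cardaliaguet, R. Maillet and W. Yan, On the long-time behavior of mean field game systems with a common noise. arXiv:2509.17443.

\bibitem{CP} P. Cardaliaguet and A. Porretta, Long time behavior of the master equation in mean field game theory. \emph{Anal. PDE} 12 (2019), 1397--1453. Statement numbers refer to arXiv:1709.04215.

\bibitem{Ci} M. Cirant, On the existence of oscillating solutions in non-monotone mean-field games. \emph{J. Differential Equations} 266 (2019), 8067--8093.

\bibitem{CDB} M. Cirant and N. De Bernardi, The local turnpike property in mean field control and games with quadratic Hamiltonian. arXiv:2511.18923.

\bibitem{CN} M. Cirant and L. Nurbekyan, The variational structure and time-periodic solutions for mean-field games systems. \emph{Minimax Theory Appl.} 3 (2018), 227--260.

\bibitem{CiP} M. Cirant and A. Porretta, Long time behavior and turnpike solutions in mildly non-monotone mean field games. \emph{ESAIM Control Optim. Calc. Var.} 27 (2021). arXiv:2101.09965.

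\bibitem{Da} R. Datko, Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.} 3 (1972), 428--445.

\bibitem{Ho} F. H\"ofer, Convergence of potential mean-field games via Lyapunov methods. arXiv:2604.17639.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006), 221--251.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{Ma} M. Masoero, On the long time convergence of potential MFG. \emph{NoDEA Nonlinear Differential Equations Appl.} 26 (2019). arXiv:1807.10710.

\bibitem{Mi} G. J. Minty, Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{MS} T. Mitra and G. Sorger, Rationalizing policy functions by dynamic optimization. \emph{Econometrica} 67 (1999), 375--392.

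\bibitem{Mo} L. Montrucchio, Dynamic complexity of optimal paths and discount factors for strongly concave problems. \emph{J. Optim. Theory Appl.} 80 (1994), 385--406.

\bibitem{MPV} J.-C. Mourrat and L. Pillaud-Vivien, Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134.

\bibitem{Na} J. Nash, $C^1$ isometric imbeddings. \emph{Ann. of Math.} 60 (1954), 383--396.

\bibitem{SSMC} G. Seo, M. Shin, P. Monmarch\'e and B. Choi, Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.

\bibitem{So} G. Sorger, On the optimality of given feedback controls. \emph{J. Optim. Theory Appl.} 65 (1990), 321--329.

\bibitem{Ta} F. Takens, Heteroclinic attractors: time averages and moduli of topological conjugacy. \emph{Bol. Soc. Brasil. Mat.} 25 (1994), 107--120.

\bibitem{Tao} T. Tao, On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.} 14 (2017), 219--238.

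\bibitem{WC} G. Wang and L. Chizat, Local convergence of mean-field Langevin dynamics: from gradient flows to linearly monotone games. arXiv:2602.11999.

\end{thebibliography}

\end{document}
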